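# A sharp admissibility threshold for cracks modelled on von Koch curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\alpha\in(1,2)$ and let $\varphi\ge1$ be nonincreasing. We consider the continua in a disc which, for every $\varepsilon>0$, lie locally within $\varepsilon$ of an $\alpha$-dimensional von Koch curve, except at no more than $\varphi(\varepsilon)$ places. We prove that these sets belong to a common collection of admissible cracks, in the sense of Dal Maso and Morandotti, if and only if $\int_0^1\varphi(\varepsilon)^{1/\alpha}\,d\varepsilon<+\infty$. In the convergent case we find the exact order of the modulus of continuity of $\mathcal H^\alpha$ on these sets. In the divergent case lower semicontinuity fails.

**MSC:** Primary 49J45; Secondary 74R10, 28A78, 28A80.

## 1. Introduction

In the variational theory of brittle fracture [12], a crack $K$ advances so as to minimize the sum of the elastic energy and a dissipation term, which in the plane is $\mathcal H^1(K)$. The existence results of [3, 6] rest on Gołąb's theorem: on continua, $\mathcal H^1$ is lower semicontinuous for the Hausdorff distance $d_{\mathcal H}$.

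To describe rough cracks, Racca and Toader [16] and Dal Maso and Morandotti [4] replaced $\mathcal H^1$ by $\mathcal H^\alpha$, with $1<\alpha<2$. Gołąb's theorem is then false, so the cracks must be restricted. In [4] a collection $\mathcal K$ of compact subsets of the body $\overline\Omega$ is called *$\alpha$-admissible* if:

1. $(\mathcal K,d_{\mathcal H})$ is compact;
2. $\mathcal H^\alpha$ is lower semicontinuous on $(\mathcal K,d_{\mathcal H})$;
3. the number of connected components is bounded on $\mathcal K$;
4. (extension property) if $H_n,H,K\in\mathcal K$ and $H_n\to H\subset K$, there are $K_n\in\mathcal K$ with $H_n\subset K_n\to K$ and
$$\limsup_{n\to\infty}\mathcal H^\alpha(K_n\setminus H_n)\le\mathcal H^\alpha(K\setminus H).\tag{1.1}$$

Quasistatic evolutions exist in every such collection, in antiplane and in planar elasticity [4, Theorems 2.7 and 6.4].

The reach of these theorems depends on the supply of admissible collections. The examples in [4, 16] consist either of subsets of one prescribed set, or of initial arcs of one prescribed curve after a rotation and a small Lipschitz perturbation. We determine how far the cracks may depart from the prescribed curve when it is the von Koch curve $\Gamma$ of dimension $\alpha$.

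Call a disc $B$ an *$\varepsilon$-defect* of $K$ if $K\cap B$ cannot be approximated within $\varepsilon$ by a subset of a similar copy of $\Gamma$ (Definition 2.2). Fix a closed disc $D\subset\Omega$ and a nonincreasing function $\varphi\ge1$. Let $\mathcal G_\varphi$ be the collection of all continua in $D$ which, for every $\varepsilon>0$, have at most $\varphi(\varepsilon)$ disjoint $\varepsilon$-defects of any given radius. This condition is invariant under rigid motions and passes to subcontinua. For $\varphi$ large enough it allows kinks, branches and loops.

Our main result (Theorem 2.4) is that $\mathcal G_\varphi$ is contained in an $\alpha$-admissible collection if and only if
$$\int_0^1\varphi(\varepsilon)^{1/\alpha}\,d\varepsilon<+\infty.\tag{1.2}$$
If (1.2) holds, the modulus of continuity of $\mathcal H^\alpha$ on $\mathcal G_\varphi$ is comparable to $\int_0^\delta\varphi^{1/\alpha}$. If it fails, $\Gamma$ is a limit of arcs in $\mathcal G_\varphi$ of measure zero.

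The Lipschitz perturbations of $\Gamma$ used in [4] have $O(\varepsilon^{-1})$ defects. By (1.2) one can allow $\varepsilon^{-\beta}$ defects exactly when $\beta<\alpha$, and $\varepsilon^{-\alpha}|\log\varepsilon|^{-q}$ defects exactly when $q>\alpha$. We do not claim that $\mathcal G_\varphi$ itself has property (4). The admissible collection that we construct is larger, and it is not invariant under rigid motions.

A general sufficient condition for lower semicontinuity is the uniform concentration property of Dal Maso, Morel and Solimini [5]. It is a hypothesis on the measure itself, whereas defects involve only distances. Continuity of the Hausdorff measure has also been studied along families of attractors of iterated function systems [15, 18]. We know of no earlier criterion like (1.2).

Our defects are modelled on Jones's $\beta$-numbers [13], with lines replaced by copies of $\Gamma$; approximation by general model sets is developed in [1]. The comparison of measures from one scale to the next follows the pattern of quantitative rectifiability [7, 8, 17], where snowflakes with variable parameters are the standard examples. The main additional ingredient is a linear rigidity estimate for $\Gamma$ (Lemma 4.1). Qualitative rigidity results for self-similar sets are proved in [9].

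The results are stated in Section 2. Section 3 contains the examples, Section 4 the continuity estimate, and Section 5 the construction of the admissible collection.

## 2. Preliminaries and main results

We fix $\alpha\in(1,2)$ and set $\lambda:=4^{-1/\alpha}\in(\frac14,\frac12)$. Positive constants $c,C$ depend only on $\alpha$, unless otherwise indicated. We identify $\mathbb R^2$ with $\mathbb C$, and a *similarity* is a map $x\mapsto ax+a'$ with $a\neq0$.

We write $B(x,r)$ for open discs, $|A|$ for the diameter of $A$, and $[A]_\varepsilon:=\{x:\operatorname{dist}(x,A)\le\varepsilon\}$. The measure $\mathcal H^\alpha$ is defined through the sums $\sum_i|A_i|^\alpha$, with no normalizing factor. After a change of scale, $D:=\overline B(0,1)$, and $\Omega$ is a bounded open set containing $D$.

A *continuum* is a nonempty compact connected set. We shall use the boundary bumping theorem [14, Chapter V]: if $F$ is a proper closed subset of a continuum $K$, every component of $F$ meets the boundary of $F$ relative to $K$.

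For $p\in[\frac14,\lambda]$, the polygonal line with vertices
$$0,\qquad p,\qquad \tfrac12+i\sqrt{p-\tfrac14},\qquad 1-p,\qquad 1$$
has four sides of length $p$. Let $S^p_1,\dots,S^p_4$ be the similarities which send $0$ and $1$ to consecutive vertices. Let $T\subset D$ be the closed triangle with vertices $0$, $1$ and $\frac12+i\sqrt{\lambda-1/4}$. Its base angles are less than $\pi/4$.

For a sequence $\mathbf p=(p_n)_{n\ge1}$ in $[\frac14,\lambda]$ we set
$$\Gamma_{\mathbf p}:=\bigcap_{n}\ \bigcup_{i_1,\dots,i_n}S^{p_1}_{i_1}\circ\dots\circ S^{p_n}_{i_n}(T).$$
The parts of $\Gamma_{\mathbf p}$ lying in these $4^n$ triangles are its *cells* of generation $n$. The choice $p_n\equiv\lambda$ gives the curve $\Gamma$, which is the classical von Koch curve when $\lambda=1/3$.

A *copy* is the image $P$ of $\Gamma$ under a similarity. Since $\Gamma$ is symmetric, mirror images are included. The subarc of $P$ between $x$ and $y$ is denoted by $P[x,y]$.

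The following standard facts are proved in the Appendix.

**Proposition 2.1.** *There is $\Lambda=\Lambda(\alpha)\ge1$ such that the following hold for every $\mathbf p$ and every copy $P$.*

*(i) $\Gamma_{\mathbf p}$ is an arc in $T$. Its cells of generation $n$ are consecutive subarcs of diameter $p_1\cdots p_n$. The subarc between any two points $x,y$ has diameter at most $\Lambda|x-y|$.*

*(ii) $c|x-y|^\alpha\le\mathcal H^\alpha(P[x,y])\le C|x-y|^\alpha$ for $x,y\in P$.*

*(iii) $\mathcal H^\alpha(P\cap U)\le|U|^\alpha$ for every set $U$. For every $\eta\in(0,1)$ there is a compact set $U\subset\Gamma$ with $\mathcal H^\alpha(U)>(1-\eta)|U|^\alpha$.*

*(iv) Every $F\subset P$ with $|F|>0$ lies in a union $V$ of one or two consecutive cells of $P$ with $|V|\le C|F|$. Moreover, $V$ is similar to $\Gamma$ or to a union of two consecutive cells of $\Gamma$ of generation $1$.*

**Definition 2.2** (Defects). For a compact set $K$ and an open disc $B$, let
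$$b(K,B):=\inf_P\ \sup_{x\in K\cap B}\operatorname{dist}(x,P),$$
where $P$ ranges over all copies and $\sup\emptyset=0$. We call $B$ an *$\varepsilon$-defect* of $K$ if $b(K,B)>\varepsilon$. We denote by $N(K,\varepsilon)$ the largest cardinality of a family of pairwise disjoint $\varepsilon$-defects of $K$ with a common, arbitrary, radius.

Note that $b(K,B(x,r))\le r$, and that $b$ and $N$ are nondecreasing in $K$.

**Definition 2.3.** Let $\varphi\colon(0,+\infty)\to[1,+\infty)$ be nonincreasing. We denote by $\mathcal G_\varphi$ the collection of all continua $K\subset D$ such that $N(K,\varepsilon)\le\varphi(\varepsilon)$ for every $\varepsilon>0$. We set
$$I(\delta):=\int_0^\delta\varphi(\varepsilon)^{1/\alpha}\,d\varepsilon .$$

Clearly $\Gamma\in\mathcal G_\varphi$, $I(\delta)\ge\delta$, and $I(t\delta)\le tI(\delta)$ for $t\ge1$. In the three theorems below, $\varphi$ is as in Definition 2.3.

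**Theorem 2.4.** *The following conditions are equivalent:*

*(a) $I(1)<+\infty$;*

*(b) $\mathcal H^\alpha$ is lower semicontinuous on $\mathcal G_\varphi$;*

*(c) $\mathcal G_\varphi$ is contained in an $\alpha$-admissible collection of compact subsets of $\overline\Omega$.*

The proof uses two matching estimates.

**Theorem 2.5.** *For every $\delta\in(0,1]$ there is an arc $K\in\mathcal G_\varphi$ with $d_{\mathcal H}(K,\Gamma)\le\delta$ and*
$$\mathcal H^\alpha(K)\le\mathcal H^\alpha(\Gamma)-c\min\{1,I(\delta)\}.$$
*If $I(1)=+\infty$, the arc can be chosen with $\mathcal H^\alpha(K)=0$.*

**Theorem 2.6.** *Assume that $I(1)<+\infty$. Then for all $K,K'\in\mathcal G_\varphi$ we have $\mathcal H^\alpha(K)\le C\,I(1)^\alpha$ and*
$$|\mathcal H^\alpha(K)-\mathcal H^\alpha(K')|\le C\,I(1)^{\alpha-1}\,I\big(d_{\mathcal H}(K,K')\big).$$

## 3. Examples of cracks with few defects

In this section we prove Theorem 2.5. Defects will be counted with the next lemma.

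**Lemma 3.1.** *Let $K$ be an arc whose subarc between any two points $x,y$ has diameter at most $\Lambda'|x-y|$. Suppose that $K$ is divided into $q$ subarcs, each contained in $[P]_\varepsilon$ for some copy $P$. Then $N(K,\varepsilon)\le(2\Lambda'+2)^2(q-1)$.*

*Proof.* If $B(x,r)$ is an $\varepsilon$-defect, then $K\cap B(x,r)$ is not contained in one of the subarcs. Hence a division point $v$ lies between two of its points, and $B(x,r)\subset B(v,(2\Lambda'+2)r)$. We conclude by comparing areas. ∎

*Proof of Theorem 2.5.* Let $A:=(2\Lambda+2)^2$, $a_0:=\delta$, and
$$a_n:=\sup\{\varepsilon\in(0,\delta]:\varphi(\varepsilon)\ge A4^n\}\qquad(n\ge1).$$
The sequence $a_n$ is nonincreasing and tends to $0$. Since $\varphi<A4^{n+1}$ on $(a_{n+1},a_n)$,
$$I(\delta)\le C\sum_{n\ge0}\lambda^{-n}(a_n-a_{n+1}).\tag{3.1}$$
For a small constant $c_0=c_0(\alpha)\le\frac12$ we define
$$\theta_n:=c_0\min\{1,\lambda^{-n}(a_n-a_{n+1})\},\qquad p_n:=(1-\theta_n)\lambda,\qquad K:=(1-\theta_0)\Gamma_{\mathbf p}.$$

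If $c_0$ is small, the numbers $p_n$ lie in a fixed compact subinterval of $(\frac14,\lambda]$, where $S_i^p$ is a Lipschitz function of $p$. Replacing one parameter $p_j$ by $\lambda$ therefore moves the point with address $(i_1,i_2,\dots)$ by at most $C\theta_j\lambda^j$.

If we make this replacement for all $j>n$, each cell of generation $n$ becomes a copy. The total displacement is at most $Cc_0a_{n+1}$. We fix $c_0$ so that this is at most $a_{n+1}/2$. In particular
$$d_{\mathcal H}(K,\Gamma)\le\theta_0+a_1/2\le\delta .$$

Given $\varepsilon>0$, let $n\ge0$ be the least integer with $a_{n+1}\le\varepsilon$. By Lemma 3.1, $N(K,\varepsilon)\le A(4^n-1)$. This vanishes if $n=0$. If $n\ge1$, then $\varepsilon<a_n$, so that $A4^n\le\varphi(\varepsilon)$. Thus $K\in\mathcal G_\varphi$.

If $I(1)=+\infty$, then $\sum_n\theta_n=+\infty$ by (3.1). Covering $K$ by its cells we obtain
$$\mathcal H^\alpha(K)\le\lim_n4^n(p_1\cdots p_n)^\alpha=\prod_{n\ge1}(1-\theta_n)^\alpha=0.$$

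In general, (3.1) gives $n_1$ such that $\sum_{n\le n_1}\theta_n\ge c\min\{1,I(\delta)\}$. We redefine $\theta_n:=0$ for $n>n_1$, which preserves the bounds on the displacements and on the defects. Then $K$ is a union of $4^{n_1}$ copies and
$$\mathcal H^\alpha(K)=\mathcal H^\alpha(\Gamma)\prod_{n=0}^{n_1}(1-\theta_n)^\alpha\le\mathcal H^\alpha(\Gamma)-c\min\{1,I(\delta)\}.\qquad∎$$

**Remark 3.2.** Let $\gamma\colon[0,\ell]\to\mathbb R^2$ parametrize a small copy by its measure, with $\gamma(0)=0$. The collection $\mathcal K(\gamma)$ of [4, Definition 3.1] consists of the arcs $(\psi+R\gamma)[0,a]$, where $R$ is orthogonal and $\psi$ has a small Lipschitz constant. By [4, Remark 3.2], Lemma 3.1 applies to them with a uniform $\Lambda'$. The part corresponding to a cell of generation $n$ lies within $C4^{-n}$ of a copy. Hence $\mathcal K(\gamma)\subset\mathcal G_\varphi$ with $\varphi(\varepsilon)=C(1+1/\varepsilon)$.

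**Remark 3.3.** Let $K$ be a finite union of copies whose triangles meet only at common endpoints. A defect must meet two of the triangles. Therefore its radius is bounded below, or it lies within a bounded multiple of its radius from a common endpoint. Thus $\sup_\varepsilon N(K,\varepsilon)<+\infty$, although $K$ may have kinks, branches and loops.

## 4. Continuity of the Hausdorff measure

In this section we prove Theorem 2.6. We need three lemmas. The first says that a copy lying near another one can be moved into it, with a linear bound on the displacement.

**Lemma 4.1.** *There are $c_1,C_1>0$ with the following property. If $P,Q$ are copies and $Q\subset[P]_b$ with $b\le c_1|Q|$, then there is a similarity $g$ such that $g(Q)\subset P$ and $|g(x)-x|\le C_1b$ on $Q$.*

*Proof.* Assume $b\le|Q|/4$. The set $F:=P\cap[Q]_b$ satisfies $Q\subset[F]_b$ and $|Q|/2\le|F|\le2|Q|$. Let $V\subset P$ be given by Proposition 2.1(iv). After applying a similarity, $V$ is one of four fixed subarcs of $\Gamma$, and $Q=S(\Gamma)$ with $S$ in a fixed compact set $\mathcal S$ of similarities. Put
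$$e(S):=\max_{x\in\Gamma}\operatorname{dist}(S(x),V),\qquad\|S-S'\|:=\max_{x\in\Gamma}|S(x)-S'(x)|.$$

We claim that every zero $S_0$ of $e$ has an open neighbourhood on which $\|S-S_0\|\le C(S_0)\,e(S)$. Finitely many of these neighbourhoods cover the zeros of $e$ in $\mathcal S$, and $e$ has a positive lower bound on the rest of $\mathcal S$. So the lemma follows from the claim, with $g=S_0\circ S^{-1}$.

To prove the claim, let $Q_0:=S_0(\Gamma)$, which is a subarc of $V$. Let $h:=S\circ S_0^{-1}$ and write $h(x)-x=ax+a'$. Fix two distinct points of $Q_0$ which are not endpoints. The values of $ax+a'$ at these points determine $a$ and $a'$. Hence, at one of them, say $x_0$, the vector $v:=h(x_0)-x_0$ satisfies $|v|\ge c(S_0)\|S-S_0\|$. It is enough to show that $e(S)\ge|v|/4$ for $S$ near $S_0$.

Suppose that $e(S)<|v|/4$, and fix an integer $m$. For $S$ near $S_0$ we have $2m|a|\le1/4$ and $V\cap\overline B(x_0,2m|v|)\subset Q_0$. Let $x_{j+1}$ be a point of $V$ nearest to $h(x_j)$. By induction, for $j<m$ we have $x_j\in Q_0$ and
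$$|x_{j+1}-x_j-v|\le e(S)+|a|\,|x_j-x_0|\le|v|/2 .$$
Thus $|x_m-x_0|\ge m|v|/2$, while every step is shorter than $2|v|$. By Proposition 2.1(ii),
$$c\,(m|v|/2)^\alpha\le\mathcal H^\alpha(\Gamma[x_0,x_m])\le\sum_{j<m}\mathcal H^\alpha(\Gamma[x_j,x_{j+1}])\le Cm(2|v|)^\alpha .$$
Since $\alpha>1$, this is false for $m=m(\alpha)$ large. ∎

**Definition 4.2.** A *model* is a union $M$ of at most two closed subarcs of one copy. Points and the empty set are allowed. We write $\nu_M$ for the restriction of $\mathcal H^\alpha$ to $M$. We say that $M$ *approximates $K$ in $B$ with error $b$* if $K\cap B\subset[M]_b$ and $M\subset[K]_b$.

**Lemma 4.3.** *Let $M,M'$ be models which approximate the continua $K,K'$ in $B(x,3r)$ with errors $b,b'$. If $f\ge0$ is Lipschitz and vanishes outside $B(x,r)$, then*
$$\Big|\int f\,d\nu_M-\int f\,d\nu_{M'}\Big|\le C\big(b+b'+d_{\mathcal H}(K,K')\big)\,r^\alpha\operatorname{Lip}(f).$$

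*Proof.* We may assume $\operatorname{Lip}(f)=1/r$, so that $f\le1$. Let $\beta>b+b'+d_{\mathcal H}(K,K')$. By symmetry it suffices to prove
$$\int f\,d\nu_M\le\int f\,d\nu_{M'}+C\beta r^{\alpha-1}.$$
For $\beta\ge r$ this follows from Proposition 2.1(iii). We may thus assume $\beta<r$, and then $M\cap B(x,2r)\subset[M']_\beta$. Let $P\supset M$ and $P'\supset M'$ be the underlying copies.

Consider the cells of $P$ which are maximal among those contained in $M$ and of diameter at most $r$. Let $\mathcal Q$ consist of those which meet $B(x,r)$. They do not overlap, they lie in $B(x,2r)$, and they cover $M\cap B(x,r)$ up to finitely many points.

Each generation contributes at most $C$ cells to $\mathcal Q$. For the first generation of diameter at most $r$, this follows from Proposition 2.1(iii), or is trivial if it is generation $0$. In later generations, the parent of a cell of $\mathcal Q$ contains an endpoint of an arc of $M$. Therefore
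$$\sum_{Q\in\mathcal Q}|Q|^{\alpha-1}\le Cr^{\alpha-1}.\tag{4.1}$$

Fix $L_1>\max\{1/c_1,4\Lambda C_1\}$. By (4.1), the cells with $|Q|<L_1\beta$ have total measure at most $C\beta r^{\alpha-1}$. For each of the others, Lemma 4.1 gives a similarity $g_Q$ which maps $Q$ into $P'$ and moves its points by at most $C_1\beta$. Its ratio differs from $1$ by at most $2C_1\beta/|Q|$.

Let $Q^*$ be $Q$ minus the discs of radius $L_1\beta$ about its endpoints. A change of variables gives
$$\int_Qf\,d\mathcal H^\alpha\le\int_{g_Q(Q^*)}f\,d\mathcal H^\alpha+C\beta|Q|^{\alpha-1}.\tag{4.2}$$

The sets $g_Q(Q^*)$ are pairwise disjoint. Indeed, suppose that $y\in Q^*$ and a point $\tilde y$ of another cell have the same image. Then $P[y,\tilde y]$ contains an endpoint of $Q$ and has diameter at most $2\Lambda C_1\beta<L_1\beta$, a contradiction.

These sets also lie in $P'\cap[M']_{C\beta}$. By Proposition 2.1(i), a point of this set outside $M'$ is within $C\beta$ of one of the at most four endpoints of $M'$. Such points have measure at most $C\beta^\alpha$. We conclude by summing (4.2) and using (4.1). ∎

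The number $b(K,B)$ measures a one-sided distance. Connectedness makes the approximation two-sided.

**Lemma 4.4.** *There are $L,C_2\ge1$ such that every continuum $K$ is approximated in every disc $B(x,r)$ by some model with error $C_2\,b(K,B(x,Lr))$.*

*Proof.* Let $L:=4\Lambda+5$, $C_2:=3\Lambda+1$ and $B:=B(x,r)$. We may assume $K\cap B\ne\emptyset$.

By Proposition 2.1(iv), a model of positive diameter lies in a copy of comparable diameter. Hence the nonempty models in a closed disc form a compact family. It is therefore enough to obtain the error $C_2\varepsilon$ for each $\varepsilon>b(K,B(x,Lr))$. If $\varepsilon\ge r$, we take a point of $K\cap B$ as the model. Assume $\varepsilon<r$.

There are a copy $P$ and a map $\pi\colon K\cap B(x,Lr)\to P$ with $|\pi(y)-y|\le\varepsilon$. If $y,y'$ lie in a connected subset of $K\cap B(x,Lr)$, they are joined in it by a chain with steps at most $\varepsilon$. Applying Proposition 2.1(i) to the images of consecutive points, we get
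$$P[\pi(y),\pi(y')]\subset[K]_{C_2\varepsilon}.\tag{4.3}$$
If $K\subset B(x,Lr)$, the smallest closed subarc containing $\pi(K)$ is the required model.

Otherwise, let $A$ be the smallest subarc containing $P\cap\overline B(x,2r)$. Then $\pi(K\cap B)\subset A\subset\overline B(x,(4\Lambda+2)r)$. By boundary bumping, each $y\in K\cap B$ is joined within $K\cap\overline B(x,(L-1)r)$ to a point $y'$ on the boundary circle. Since $\pi(y')\notin A$, (4.3) shows that $\pi(y)$ is joined to an endpoint of $A$ within $A\cap[K]_{C_2\varepsilon}$. The required model is the union of the components of $A\cap[K]_{C_2\varepsilon}$ which contain an endpoint of $A$. ∎

We now attach to $K\in\mathcal G_\varphi$ a measure at each scale $r_k:=2^{-k}$, $k\ge0$. Let $(\chi^k_z)_{z\in r_k\mathbb Z^2}$ be the partition of unity by products of tent functions. The function $\chi_z^k$ is supported in $B(z,2r_k)$ and has Lipschitz constant at most $2/r_k$.

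By Lemma 4.4, there is a model $M_z^k$ which approximates $K$ in $B(z,20r_k)$ with error
$$b^k_z:=C_2\,b(K,B(z,20Lr_k))\le Cr_k.$$
If $B(z,20r_k)$ misses $K$, we take instead $M_z^k:=\emptyset$ and $b_z^k:=0$. Let $n_k$ be the number of the remaining grid points, and set $m_k:=n_kr_k^\alpha$. Writing $\nu_z^k:=\nu_{M_z^k}$, we define
$$\mu_k:=\sum_z\chi_z^k\nu_z^k,\qquad\sigma_k:=r_k^{\alpha-1}\sum_zb_z^k\,\delta_z,\qquad s_k(d):=r_k^{\alpha-1}\sum_z\min\{b_z^k,d\}.$$
Here $\delta_z$ is the Dirac mass. We also set $s_k:=\sigma_k(\mathbb R^2)$, which equals $s_k(d)$ for $d\ge Cr_k$.

A *$k$-test function* is a function $f\colon\mathbb R^2\to[0,1]$ with $\operatorname{Lip}(f)\le1/r_k$. For such $f$ we write
$$\int f\,d(\mu_{k+1}-\mu_k)=\sum_{z,w}\int f\chi_z^k\chi_w^{k+1}\,d(\nu_w^{k+1}-\nu_z^k).$$
Applying Lemma 4.3 to each term, with $x=w$ and $r=r_k$, we obtain
$$\Big|\int f\,d(\mu_{k+1}-\mu_k)\Big|\le C\,(\sigma_k+\sigma_{k+1})\big([\operatorname{supp}f]_{2r_k}\big).\tag{4.4}$$

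**Proposition 4.5.** *Let $I(1)<+\infty$ and $K\in\mathcal G_\varphi$. Then $\mathcal H^\alpha(K)\le C\,I(1)^\alpha$, the measures $\mu_k$ converge weakly to the restriction $\kappa$ of $\mathcal H^\alpha$ to $K$, and*
$$\sum_ks_k(d)\le C\,I(1)^{\alpha-1}I(d)\qquad\text{for every }d>0.\tag{4.5}$$

*Proof. Step 1: summation of the errors.* The discs $B(z,20Lr_k)$ split into $C$ disjoint families. Hence at most $C\varphi(\varepsilon/C_2)$ points $z$ satisfy $b_z^k>\varepsilon$, and
$$s_k(d)\le\int_0^dr_k^{\alpha-1}\min\{m_kr_k^{-\alpha},\,C\varphi(\varepsilon/C_2)\}\,d\varepsilon .$$
For $m,N>0$, splitting the following sum at $r_k^\alpha=m/N$ produces two geometric series:
$$\sum_kr_k^{\alpha-1}\min\{mr_k^{-\alpha},N\}\le Cm^{1-1/\alpha}N^{1/\alpha}.$$
Consequently, for every set $J$ of indices,
$$\sum_{k\in J}s_k(d)\le C\Big(\sup_{k\in J}m_k\Big)^{1-1/\alpha}I(d).\tag{4.6}$$

*Step 2: bound on $m_k$.* If $|K|<r_k$, then $m_k\le C$. Suppose that $|K|\ge r_k$. Let $y\in K$, let $z$ be a nearest grid point, and let $\tau:=r_k/(160\Lambda)$. We claim that
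$$b_z^k\le\tau/4\quad\Longrightarrow\quad M_z^k\cap B(y,r_k/16)\ \text{contains an arc of diameter at least }\tau/2.\tag{4.7}$$
Indeed, $K$ has points at distances $0$, $\tau$ and $2\tau$ from $y$. Each is within $\tau/4$ of a point of $M_z^k$. Two of the latter points lie on the same arc of the model, and the subarc between them has the required properties by Proposition 2.1(i).

Since $\chi_z^k\ge1/8$ on $B(y,r_k/16)$, we obtain $(\mu_k+\sigma_k)(B(y,r_k))\ge cr_k^\alpha$, whether or not $b_z^k\le\tau/4$. Summing over a maximal $2r_k$-separated subset of $K$ gives
$$m_k\le C\big(\mu_k(\mathbb R^2)+s_k\big)\qquad\text{if }|K|\ge r_k.\tag{4.8}$$

By (4.4) with $f=1$, we have $\mu_k(\mathbb R^2)\le C+C\sum_{j\le k}s_j$. By (4.6), the number $m:=\max_{j\le k}m_j$ therefore satisfies
$$m\le C+Cm^{1-1/\alpha}I(1).$$
Hence $m_k\le C\,I(1)^\alpha$ for all $k$. This gives the bound on $\mathcal H^\alpha(K)$, as well as (4.5) and $\sum_ks_k<+\infty$. By (4.4), the measures $\mu_k$ converge weakly to a finite measure $\mu$ supported on $K$. It remains to prove that $\mu=\kappa$.

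*Step 3: absolute continuity.* Let $E$ be compact with $\mathcal H^\alpha(E)=0$. Given $k$ and $\eta>0$, cover $E$ by finitely many discs $B(x_i,r_{k_i})$ with $k_i>k$ and $\sum_ir_{k_i}^\alpha<\eta$. Let $f_i$ be a $k_i$-test function which equals $1$ on the $i$-th disc and vanishes outside its double.

Set $F_j:=\max\{f_i:k_i\le j\}$, with $F_j:=0$ if there is no such $i$. Then $F_j$ is a $j$-test function and $F_k=0$. Since $\mu_j(B(x,2r_j))\le Cr_j^\alpha$, (4.4) yields
$$\int F_{j+1}\,d\mu_{j+1}\le\int F_j\,d\mu_j+C(s_j+s_{j+1})+C\sum_{i:\,k_i=j+1}r_{k_i}^\alpha .$$
Summing over $j\ge k$ we get $\mu(E)\le C\eta+C\sum_{j\ge k}s_j$. Hence $\mu(E)=0$, and $\mu=h\kappa$ for some $h\in L^1(\kappa)$.

*Step 4: the density equals $1$.* Let $\Sigma_k:=\sum_{j\ge k}\sigma_j$. For $\theta>0$, consider the set of points $x$ with $\limsup_kr_k^{-\alpha}\Sigma_k(B(x,10r_k))>\theta$. By the $5r$-covering lemma, its $\alpha$-dimensional Hausdorff content is at most $C\theta^{-1}\sum_{j\ge k_0}s_j$ for every $k_0$. Thus, for $\kappa$-a.e. $x$,
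$$\Sigma_k(B(x,10r_k))=o(r_k^\alpha).\tag{4.9}$$
By the convex density theorem [10, Theorem 2.3] and Lebesgue differentiation, $\kappa$-a.e. $x$ also satisfies
$$\limsup_{x\in U,\ |U|\to0}\frac{\kappa(U)}{|U|^\alpha}=1,\qquad\int_{B(x,r)}|h-h(x)|\,d\kappa=o(r^\alpha).\tag{4.10}$$

Fix such a point $x$. Let $M_k$ be the model at a point of $r_k\mathbb Z^2$ nearest to $x$. Let $f\ge0$ be Lipschitz and vanish outside $B(x,3r_k)$. We sum (4.4) over the scales $j\ge k$, and we use Lemma 4.3 to compare $\nu_z^k$ with $\nu_{M_k}$ on $f\chi_z^k$. This gives
$$\Big|\int f\,d\mu-\int f\,d\nu_{M_k}\Big|\le C\,r_k\operatorname{Lip}(f)\,\Sigma_k(B(x,10r_k)).\tag{4.11}$$

Let $0<\eta<1/4$. If $x\in U$ and $r_{k+1}<|U|\le r_k$, we take $f=(1-\operatorname{dist}(\cdot,U)/(\eta r_k))^+$. By (4.9), (4.11) and Proposition 2.1(iii),
$$\mu(U)\le(|U|+2\eta r_k)^\alpha+o(r_k^\alpha).$$
As $\eta$ is arbitrary, (4.10) gives $h(x)\le1$. Hence $\mu\le\kappa$.

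For the converse, let $G_j$ be the closed set of points $y\in K$ such that $\kappa(W)\le(1+\eta)|W|^\alpha$ for every open $W\ni y$ with $|W|<1/j$. By (4.10), these sets cover $\kappa$-almost all of $K$. We may thus assume that $x$ is a $\kappa$-density point of some $G_j$.

By (4.7) and (4.9), for large $k$ the set $M_k\cap B(x,r_k)$ contains a copy of diameter at least $cr_k$. By Proposition 2.1(iii), it contains a compact set $U_k$ with $|U_k|\ge c(\eta)r_k$ and $\mathcal H^\alpha(U_k)\ge(1-\eta)|U_k|^\alpha$. Let $W_k$ be the open $\eta|U_k|$-neighbourhood of $U_k$. By (4.11), for large $k$,
$$\kappa(W_k)\ge\mu(W_k)\ge(1-2\eta)|U_k|^\alpha .$$
Hence $W_k$ meets $G_j$ for large $k$, and so $\kappa(W_k)\le(1+\eta)(1+2\eta)^\alpha|U_k|^\alpha$. Now (4.10) gives
$$h(x)\ge\frac{1-2\eta}{(1+\eta)(1+2\eta)^{\alpha}}.$$
Letting $\eta\to0$ along a sequence, we conclude that $h=1$ $\kappa$-a.e. ∎

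*Proof of Theorem 2.6.* The first estimate is part of Proposition 4.5. For the second, let $d:=d_{\mathcal H}(K,K')>0$, and mark with a prime the objects attached to $K'$. Set
$$\Delta_k:=\mu_k-\mu_k',\qquad e_k:=s_k(d)+s_k'(d),\qquad E_k:=\{z\in r_k\mathbb Z^2:\ b_z^k>d\ \text{ or }\ b_z'^{\,k}>d\}.$$
Then $d\,r_k^{\alpha-1}\,\#E_k\le e_k$. By Lemma 4.3, for every $k$-test function $f$,
$$\Big|\int f\chi_z^k\,d(\nu_z^k-\nu_z'^{\,k})\Big|\le C\,d\,r_k^{\alpha-1}\qquad\text{if }z\notin E_k.\tag{4.12}$$

Let $f_k$ be a $k$-test function which vanishes on $[E_k\cup E_{k+1}]_{3r_k}$ and equals $1$ outside $[E_k\cup E_{k+1}]_{4r_k}$. Put $X_k:=\int f_k\,d\Delta_k$. Then
$$X_{k+1}-X_k=\int f_k\,d(\Delta_{k+1}-\Delta_k)+\int(f_{k+1}-f_k)\,d\Delta_{k+1}.$$

The set $[\operatorname{supp}f_k]_{2r_k}$ misses $E_k\cup E_{k+1}$. By (4.4), the first integral is therefore at most $C(e_k+e_{k+1})$ in absolute value.

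We expand the second integral as a sum over $w\in r_{k+1}\mathbb Z^2$. The terms with $w\in E_{k+1}$ vanish. So do those with $w$ at distance more than $5r_k$ from $E_k\cup E_{k+1}\cup E_{k+2}$. By (4.12), the remaining terms contribute at most $C(e_k+e_{k+1}+e_{k+2})$.

Moreover, $|X_0|\le Cd$ by (4.12). For large $k$ the sets $E_k$ are empty, so that $X_k\to\mathcal H^\alpha(K)-\mathcal H^\alpha(K')$. By (4.5),
$$|\mathcal H^\alpha(K)-\mathcal H^\alpha(K')|\le Cd+C\sum_ke_k\le C\,I(1)^{\alpha-1}I(d).\qquad∎$$

**Remark 4.6.** If $\varepsilon\varphi(\varepsilon)\to0$ as $\varepsilon\to0$, then every $K\in\mathcal G_\varphi$ other than a point has positive measure, so no such crack is free of cost. Indeed, suppose that $\mathcal H^\alpha(K)=0$. Then (4.4) and (4.8) give $m_k\le C\sum_{j\ge k}s_j$ for large $k$. By (4.6) it follows that $m_k\le C\,I(r_k)^\alpha=o(r_k^{\alpha-1})$. This contradicts the bound $n_k\ge c|K|/r_k$, which holds by connectedness.

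## 5. The extension property

In this section we complete the proof of Theorem 2.4. Property (4) is delicate even for small collections. In $\mathcal K(\gamma)$, any nondegenerate initial arc determines the matrix $R$, as shown in the proof of [4, Proposition 3.3]. Hence (4) fails there in the degenerate case $H_n=\gamma[0,\ell/n]$, $H=\{0\}$, $K=-\gamma[0,\ell]$, which that proof does not cover.

We first prove (4) with an arbitrarily small loss in the bound on the defects. We then absorb the loss by letting the bound increase with the crack.

For $t\ge1$, let $N_t(K,\varepsilon)$ be the largest number of $t\varepsilon$-defects $B(x_i,r)$ of $K$, with a common radius, such that the discs $B(x_i,tr)$ are pairwise disjoint. Then $N_1=N$, and $N_t$ is nonincreasing in $t$. By a packing argument,
$$N(K,t\varepsilon)\le(2t+1)^2N_t(K,\varepsilon).\tag{5.1}$$
For $t<t'$ we have
$$K'\subset[K]_d,\quad d\le(t'-t)\varepsilon\qquad\Longrightarrow\qquad N_{t'}(K',\varepsilon)\le N_t(K,\varepsilon).\tag{5.2}$$
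Indeed, let $B(x,r)$ be a $t'\varepsilon$-defect of $K'$. Then $B(x,r+d)$ is a $t\varepsilon$-defect of $K$, and $t(r+d)\le t'r$ because $r>t'\varepsilon$.

Finally, $N_{t'}(K,\varepsilon)\to N_t(K,\varepsilon)$ as $t'\downarrow t$. This is because $r\mapsto b(K,B(x,r))$ is left continuous, by total boundedness of $K\cap B(x,r)$.

We call a set *$\delta$-connected* if any two of its points are joined in it by a finite chain with steps at most $\delta$.

**Lemma 5.1.** *Let $F\subset D$ be compact and $\delta$-connected, with at most $q+1$ components. By adding at most $q$ copies of diameter at most $\delta$, one obtains a continuum $\tilde F\subset D\cap[F]_\delta$ such that*
$$N_t(\tilde F,\varepsilon)\le N_t(F,\varepsilon)+C_3q\qquad\text{for all }t\ge1,\ \varepsilon>0,$$
*where $C_3$ depends only on $\alpha$.*

*Proof.* We start from one component and attach the others one at a time. Let $F_1$ be the continuum built so far, and let $F_2$ be the union of the remaining components. Choose $x\in F_1$ and $y\in F_2$ at minimal distance $\rho\le\delta$. Then $F_1\cup F_2$ misses $B(x,\rho)\cap B(y,\rho)$.

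There are two copies with endpoints $x$ and $y$. The apexes $a_\pm$ of their triangles satisfy $|a_+|^2+|a_-|^2\le|x|^2+|y|^2\le2$. So one of them, say $Q$, lies in $D$, and we add it. Since $y\in F$, we have $Q\subset[F]_\delta$.

The base angles of the triangle of $Q$ are less than $\pi/4$. Hence
$$\operatorname{dist}(w,F_1\cup F_2)\ge c\operatorname{dist}(w,\{x,y\})\qquad\text{for }w\in Q.$$
A new defect of radius $r$ must meet both $Q$ and $F_1\cup F_2$. It therefore lies within $Cr$ of $x$ or $y$, and at most $C_3$ such discs are pairwise disjoint. ∎

Assume now that $I(1)<+\infty$, and define
$$\omega(\varepsilon):=2+\log^+\frac1{I(\varepsilon)},\qquad\varphi_t:=(\varphi+C_3+1)\,\omega^{t-1}.$$
The function $\omega$ is nonincreasing and tends to $+\infty$ at $0$. The substitution $u=I(\varepsilon)$ shows that $\int_0^1\varphi_t^{1/\alpha}<+\infty$ for every finite $t\ge1$.

Let $\mathcal G^t$ be the collection of continua $K\subset D$ with $N_t(K,\varepsilon)\le\varphi_t(\varepsilon)$ for all $\varepsilon>0$. Let $\mathcal G^\infty$ be the collection of all continua in $D$. These collections increase with $t$ and are closed under passage to subcontinua. By (5.2) and the right continuity of $N_t$,
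$$K_n\in\mathcal G^{t_n},\quad K_n\to K,\quad t_n\to t\qquad\Longrightarrow\qquad K\in\mathcal G^t.\tag{5.3}$$
By (5.1) and Theorem 2.6,
$$\mathcal H^\alpha\text{ is finite and continuous on }\mathcal G^t\text{ for every }t<+\infty.\tag{5.4}$$

**Lemma 5.2.** *Let $t<+\infty$, $K\in\mathcal G^t$ and $x_1\in K$. Let $H_n\in\mathcal G^{t_n}$ with $\limsup_nt_n\le t$ and $H_n\to H\subset K$. Then for large $n$ there are $t_n'\to t$ and $K_n\in\mathcal G^{t_n'}$ such that $H_n\cup\{x_1\}\subset K_n\to K$.*

*Proof.* By a diagonal argument, it is enough to fix $\eta\in(0,1)$ and to find, for large $n$, a set $K_n\in\mathcal G^{t+\eta}$ which contains $H_n\cup\{x_1\}$ and satisfies $d_{\mathcal H}(K_n,K)\le\eta$.

Complete $x_1$ to an $\eta$-dense subset $\{x_1,\dots,x_q\}$ of $K$. Choose $\varepsilon_1\in(0,1)$ such that $\varphi_t+C_3q\le\varphi_{t+\eta}$ on $(0,\varepsilon_1)$. Then choose $\delta\in(0,\eta\varepsilon_1/3)$ smaller than all the nonzero numbers $\operatorname{dist}(x_i,H)$. Let
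$$Y:=\{x\in K:\operatorname{dist}(x,H)\ge\delta\}.$$
If $x_i\in H$, put $Y_i:=\{x_i\}$. Otherwise, let $Y_i$ be the component of $Y$ containing $x_i$. By boundary bumping, it has a point at distance $\delta$ from $H$.

Let $n$ be so large that $d_n:=d_{\mathcal H}(H_n,H)\le\delta/2$. The set $F_n:=H_n\cup Y_1\cup\dots\cup Y_q$ is $2\delta$-connected. Let $K_n:=\tilde F_n$ be given by Lemma 5.1. Then $F_n\subset[K]_{d_n}$, $K_n\subset[K]_{3\delta}$, and $d_{\mathcal H}(K_n,K)\le\eta$. We estimate $N_{t+\eta}(K_n,\varepsilon)$ in three ranges.

For $\varepsilon\ge\varepsilon_1$, (5.2) bounds it by $N_t(K,\varepsilon)\le\varphi_t(\varepsilon)$.

For $d_n/\eta\le\varepsilon<\varepsilon_1$, we apply Lemma 5.1 and then (5.2) to $F_n$. This bounds it by $\varphi_t(\varepsilon)+C_3q\le\varphi_{t+\eta}(\varepsilon)$.

For $\varepsilon<d_n/\eta$, consider a defect of $F_n$ which is neither a defect of $H_n$ nor a defect of $K$. Either it contains some $x_i$, or it meets both $H_n$ and $Y$. In the second case its radius is at least $\delta/4$. Hence, for large $n$,
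$$N_{t+\eta}(K_n,\varepsilon)\le2\varphi_{t+\eta/2}(\varepsilon)+q+C\delta^{-2}+C_3q.$$
Since $d_n\to0$ and $\omega$ tends to $+\infty$ at $0$, the right-hand side is at most $\varphi_{t+\eta}(\varepsilon)$ throughout this range when $n$ is large. ∎

*Proof of Theorem 2.4.* The implication (c) ⇒ (b) is immediate, and (b) ⇒ (a) follows from Theorem 2.5. We assume (a) and prove (c).

*Step 1: the collection.* Fix $x_*\in\partial D$ and a closed disc $D'\subset\Omega$ with $D\cap D'=\{x_*\}$. We first construct a strictly increasing family of continua $(R_u)_{0\le u\le\infty}$, continuous for $d_{\mathcal H}$, such that
$$R_0=\{x_*\},\qquad R_\infty=D',\qquad\mathcal H^\alpha(R_u)=\log(1+u).$$

Starting from $\{x_*\}$, we repeatedly take a point of $D'$ farthest from the current set. We join it to that set by a copy $Q_j\subset D'$, as in the proof of Lemma 5.1. The copy $Q_j$ meets the previous set only at one endpoint. The diameters $|Q_j|$ are nonincreasing and tend to $0$ by compactness. Moreover, $D'\subset\bigcup_{i<j}[Q_i]_{|Q_j|}$ for $j\ge2$, so the area of $D'$ is at most $C|Q_j|^{2-\alpha}\sum_{i<j}|Q_i|^\alpha$. Hence $\sum_i|Q_i|^\alpha=+\infty$. Tracing $Q_1,Q_2,\dots$ in turn, each from its attached endpoint, gives the family $R_u$.

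For a continuum $K\subset D$ we set
$$t(K):=1+\frac1\pi\int_De^{-\operatorname{dist}(x,K)}\,dx\in(1,2].$$
Like the Whitney maps of continuum theory, this function is continuous and strictly increasing with respect to inclusion.

Let $\mathcal A$ be the set of pairs $(K,u)$, with $K$ a continuum in $D$ and $u\in[0,\infty]$, which satisfy one of the following conditions:

- $u=0$, and $K\cup\{x_*\}\subset\hat K$ for some $\hat K\in\mathcal G^{t(K)}$;
- $x_*\in K$ and $K\in\mathcal G^{t(K)+u}$.

In both cases $K\in\mathcal G^{t(K)+u}$. We define
$$\langle K,u\rangle:=K\cup(R_u\setminus\{x_*\}),\qquad\mathcal K:=\{\langle K,u\rangle:(K,u)\in\mathcal A\}.$$
If $K\in\mathcal G_\varphi$, Lemma 5.1 applied to $K\cup\{x_*\}$ gives a set $\hat K\in\mathcal G^1$. Hence $\mathcal G_\varphi\subset\mathcal K$.

*Step 2: properties (1)–(3).* By (5.3) and the compactness of $\mathcal G^\infty$, the set $\mathcal A$ is compact. The map $(K,u)\mapsto\langle K,u\rangle$ is continuous and injective on $\mathcal A$, so it is a homeomorphism onto $\mathcal K$. This proves (1). Property (3) holds because all members of $\mathcal K$ are connected.

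We have $\mathcal H^\alpha(\langle K,u\rangle)=\mathcal H^\alpha(K)+\log(1+u)$. By (5.4), this is finite and continuous where $u<\infty$. It tends to $+\infty$ as $u\to\infty$. This proves (2).

*Step 3: property (4).* Let $\langle H_n,u_n\rangle\to\langle H,u\rangle\subset\langle K,v\rangle$ in $\mathcal K$. Then $H_n\to H\subset K$ and $u_n\to u\le v$. It suffices to construct the extensions $\langle K_n,v_n\rangle$ for large $n$. When $v<\infty$, inequality (1.1) follows automatically from the continuity proved in Step 2. We distinguish three cases.

*Case 1: $v<\infty$ and $x_*\in K$.* We apply Lemma 5.2 with $t=t(K)+v$ and $x_1=x_*$. We set
$$v_n:=\max\{u_n,\ v,\ t_n'-t(K_n)\}.$$
Then $(K_n,v_n)\in\mathcal A$ and $v_n\to v$, as required.

*Case 2: $x_*\notin K$.* Here $u=v=0$, and $u_n=0$ for large $n$ because $x_*\notin H_n$. Let $t:=t(K)$, and let $\hat K\in\mathcal G^t$ contain $K\cup\{x_*\}$. For small $\rho>0$, let $K'$ be the component of $\hat K\cap[K]_\rho$ which contains $K$. Then $K'\in\mathcal G^t$. By boundary bumping $K'\ne K$, so that $t(K')>t$.

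Lemma 5.2 gives $K_n\in\mathcal G^{t+o(1)}$ with $H_n\subset K_n\to K'$. A second application, to $K_n\to K'\subset\hat K$, gives $\hat K_n\in\mathcal G^{t+o(1)}$ containing $K_n\cup\{x_*\}$. Since $t(K_n)\to t(K')>t$, we have $(K_n,0)\in\mathcal A$ for large $n$. We conclude by a diagonal argument as $\rho\to0$.

*Case 3: $v=\infty$.* Fix $\eta>0$. Choose a connected finite union of segments $\Pi\subset D$ which contains $x_*$ and a point of $H$, with $d_{\mathcal H}(\Pi,K)\le\eta$. For small $\delta>0$, choose a $\delta$-dense and $\delta$-connected set $E\subset\Pi$ which contains these two points and has $q\le C(\Pi)/\delta$ elements. Since $\alpha>1$, we can fix $\delta\le\eta$ such that $q\delta^\alpha\le\eta$.

For large $n$, Lemma 5.1 applied to $H_n\cup E$ gives a continuum $K_n\supset H_n\cup\{x_*\}$ with
$$d_{\mathcal H}(K_n,K)\le3\eta,\qquad\mathcal H^\alpha(K_n\setminus H_n)\le\eta,\qquad N_t(K_n,\cdot)\le N_t(H_n,\cdot)+(C_3+1)q$$
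for every $t\ge1$. Since $\varphi_{t+1}\ge\varphi_t+C_3+1$, we have $(K_n,v_n)\in\mathcal A$ for every $v_n\ge u_n+q$.

If $u=\infty$, we take $v_n:=u_n+q$, so that $\mathcal H^\alpha(R_{v_n}\setminus R_{u_n})\to0$. If $u<\infty$, the right-hand side of (1.1) is infinite, and we take $v_n:=u_n+q+n$. A diagonal argument as $\eta\to0$ completes the proof. ∎

**Remark 5.3.** The existence theorems of [4] apply to the collection $\mathcal K$. The members of $\mathcal K$ which do not contain the point $x_*$ belong to $\mathcal G^2$. If $\varphi(\varepsilon)$ is of order $\varepsilon^{-\beta}$ with $\beta<\alpha$, these members have $O(\varepsilon^{-\beta}|\log\varepsilon|)$ defects. If also $\beta<1$, all their nondegenerate subcontinua have positive measure, by Remark 4.6.

## 6. Appendix

*Proof of Proposition 2.1.* Let $\vartheta<\pi/4$ be the base angle of $T$, so that $2\sqrt\lambda\cos\vartheta=1$. Let $T_j:=S_j^p(T)$. The second side of the polygonal line has inclination $\phi\in[0,2\vartheta]$, because $\cos\phi=\frac1{2p}-1\ge\cos2\vartheta$.

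Seen from the vertex $p$, the triangles $T_1$ and $T_2$ occupy the directions $[\pi-\vartheta,\pi]$ and $[\phi,\phi+\vartheta]$. Seen from the middle vertex, $T_2$ occupies the directions $[\pi+\phi-\vartheta,\pi+\phi]$. The apex $p+p\sqrt\lambda\,e^{i(\phi+\vartheta)}$ of $T_2$ lies on or below the left side of $T$, since $\sqrt\lambda\sin\phi\le\sin\vartheta$. The triangles $T_3,T_4$ are the mirror images of $T_2,T_1$.

It follows that every $T_j$ lies in $T$. Consecutive triangles meet only at their common vertex, with an angular gap of at least $\pi-4\vartheta$. Nonconsecutive triangles are at distance at least $\frac12-\lambda$. Hence $\Gamma_{\mathbf p}$ is an arc, and its cells are as described in (i).

Given distinct $x,y\in\Gamma_{\mathbf p}$, let $Q$ be the smallest cell containing both. If they lie in nonconsecutive children of $Q$, or if one of them is an endpoint of $Q$, then $|x-y|\ge c|Q|$ and the bound in (i) holds. Otherwise they lie in consecutive children with a common vertex $v$, and
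$$|x-y|\ge c\,(|x-v|+|v-y|).$$
The previous case applies to the pairs $(x,v)$ and $(v,y)$. This proves (i).

Parametrize $\Gamma$ by $\gamma\colon[0,1]\to\Gamma$, mapping $4$-adic intervals onto cells. Every interval contains a $4$-adic interval of comparable length and is covered by two of them. So (i) shows that $|\gamma(s)-\gamma(s')|$ is comparable to $|s-s'|^{1/\alpha}$. This gives (ii), and in particular $0<\mathcal H^\alpha(\Gamma)<+\infty$.

Statement (iii) is well known, see [2, 11]; we recall the argument. Applying the maps $S_j^\lambda$ repeatedly to a cover of $\Gamma$ makes it arbitrarily fine without changing $\sum_i|A_i|^\alpha$. Hence, for closed $U$,
$$\mathcal H^\alpha(\Gamma)\le|U|^\alpha+\mathcal H^\alpha(\Gamma\setminus U),$$
which is the first assertion. If the second were false, the definition of $\mathcal H^\alpha$ would give $\mathcal H^\alpha(\Gamma)\le(1-\eta)\mathcal H^\alpha(\Gamma)$.

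To prove (iv), let $n$ be the last generation in which $F$ is covered by one or two consecutive cells, and let $V$ be their union. The smallest closed subarc containing $F$ contains a cell of generation $n+1$ and has diameter at most $\Lambda|F|$. Hence $|V|\le C|F|$. Finally, $S_1^\lambda$ and $S_4^\lambda$ are homotheties fixing $0$ and $1$, respectively. Therefore two consecutive cells of the same generation are obtained from two children of a single cell by a homothety centred at their common vertex. ∎

## References

[1] M. Badger, S. Lewis, Local set approximation: Mattila–Vuorinen type sets, Reifenberg type sets, and tangent sets, *Forum Math. Sigma* 3 (2015), e24.

[2] C. Bandt, S. Graf, Self-similar sets 7. A characterization of self-similar fractals with positive Hausdorff measure, *Proc. Amer. Math. Soc.* 114 (1992), 995–1001.

[3] A. Chambolle, A density result in two-dimensional linearized elasticity, and applications, *Arch. Ration. Mech. Anal.* 167 (2003), 211–233.

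[4] G. Dal Maso, M. Morandotti, A model for the quasistatic growth of cracks with fractional dimension, arXiv:1602.08378.

[5] G. Dal Maso, J.-M. Morel, S. Solimini, A variational method in image segmentation: existence and approximation results, *Acta Math.* 168 (1992), 89–151.

[6] G. Dal Maso, R. Toader, A model for the quasi-static growth of brittle fractures: existence and approximation results, *Arch. Ration. Mech. Anal.* 162 (2002), 101–135.

[7] G. David, T. Toro, Reifenberg parameterizations for sets with holes, *Mem. Amer. Math. Soc.* 215 (2012).

[8] N. Edelen, A. Naber, D. Valtorta, Quantitative Reifenberg theorem for measures, arXiv:1612.08052.

[9] M. Elekes, T. Keleti, A. Máthé, Self-similar and self-affine sets; measure of the intersection of two copies, arXiv:0704.3727.

[10] K. J. Falconer, *The Geometry of Fractal Sets*, Cambridge University Press, 1985.

[11] Á. Farkas, J. M. Fraser, On the equality of Hausdorff measure and Hausdorff content, *J. Fractal Geom.* 2 (2015), 403–429.

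[12] G. A. Francfort, J.-J. Marigo, Revisiting brittle fracture as an energy minimization problem, *J. Mech. Phys. Solids* 46 (1998), 1319–1342.

[13] P. W. Jones, Rectifiable sets and the traveling salesman problem, *Invent. Math.* 102 (1990), 1–15.

[14] S. B. Nadler, Jr., *Continuum Theory: An Introduction*, Marcel Dekker, 1992.

[15] L. Olsen, Hausdorff and packing measure functions of self-similar sets: continuity and measurability, *Ergodic Theory Dynam. Systems* 28 (2008), 1635–1655.

[16] S. Racca, R. Toader, A variational model for the quasi-static growth of fractional dimensional brittle fractures, cvgmt.sns.it, paper 2198.

[17] X. Tolsa, Uniform rectifiability, Calderón–Zygmund operators with odd kernel, and quasiorthogonality, *Proc. London Math. Soc.* 98 (2009), 393–426.

[18] R. Tryniecki, On the conditions for the continuity of the Hausdorff measure, arXiv:2405.10179.
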